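\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{natbib}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{How Many Non-Empty Organizations Identify a Multilevel Stochastic Block Model: an Exact Logarithmic Threshold under Distinct Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilevel stochastic block model couples a network of individuals, with $Q_I$ latent blocks, to a network of organizations, with $Q_O$ latent blocks. Suppose that the blocks of each level have positive masses and distinct expected degrees. The model is then known to be identifiable if there are enough organizations and $2Q_I$ of them are non-empty. We determine how far the number $2Q_I$ can be lowered on the same parameter set, for undirected networks with known numbers of blocks. The exact answer is $r^*=\min\{Q_O,\rho(Q_I)\}$, where $\rho$ is explicit and $2\log_2Q-2\le\rho(Q)\le2\log_2Q$ for $Q\ge2$. With fewer non-empty organizations, two different parameters give the same distribution, however large the two networks are. With $r^*$ of them, $(3+o(1))Q_I$ suitably allocated individuals and $Q_O\max(2,r^*)$ organizations in all are enough. We also treat arbitrary organization sizes. When enough empty organizations are available, we find to within a factor $1+o(1)$ the largest $Q_I$ that given sizes identify for all $Q_O$.
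\end{abstract}

\emph{Keywords: }Multilevel network, Identifiability, Sampling design, Lower bound

\section{Introduction}

The two levels of a multilevel network are seldom equally easy to observe. Ties between firms or laboratories may be on public record, whereas ties between their members have to be collected by interviews, and access has to be negotiated with each organization. An organization in which nobody is interviewed remains a node of the inter-organizational network, but it is \emph{empty}. One would like to know how many organizations must be entered, and whether more interviews in one of them can replace a visit to another.

We study these questions in the multilevel stochastic block model (MLVSBM) of \citet{chabert2021}. Each level follows a stochastic block model \citep[SBM,][]{holland1983}, and the block of an individual is drawn according to the block of his or her organization. Proposition~2 of \citet{chabert2021} shows that the model is identifiable when the blocks have distinct expected degrees, the networks are large enough, and at least $2Q_I$ organizations are non-empty. Here $Q_I$ is the number of blocks of individuals. The proof picks one individual per organization, so that the selected labels are independent. It makes no use of colleagues, and it leaves open whether so many organizations are needed.

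\paragraph{Our contribution}
We keep the assumption on the parameters and find the exact number of non-empty organizations that is required when the inter-organizational network is large enough (Proposition~\ref{prop:exact}). This number is the largest $p\le Q_O$ such that $p=1$ or
\[
2^{\lceil p/2\rceil-1}+2^{\lfloor p/2\rfloor-1}+p-2\le Q_I .
\]
Thus $2Q_I$ can be replaced by about $2\log_2Q_I$, and in general by nothing smaller. The lower bound is an explicit pair of parameters that no number of interviews can separate.

We then consider arbitrary organization sizes. To the affiliation matrix $A$ we attach a combinatorial index $\kappa(A)$. With $n_I$ individuals and enough empty organizations, the largest $Q_I$ that is identified for all $Q_O$ is asymptotic to $\min\{n_I/2,\kappa(A)\}$ (Proposition~\ref{prop:general}). For example, when the non-empty organizations are numerous, unequal sizes cost nothing to first order until one organization holds three quarters of the individuals. Finally, the logarithm is due to the degree assumption. If the blocks of individuals merely have distinct connection profiles, a linear number of non-empty organizations can be necessary (Proposition~\ref{prop:linear}).

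\paragraph{Related works}
Identifiability of a single-level SBM is studied by \citet{allman2011} and \citet{celisse2012}. The latter show that $2Q$ nodes identify $Q$ blocks with distinct degrees, by computing the probabilities of stars and double stars. We use the same subgraphs, as do \citet{chabert2021}. Among all graphons, \citet{grzesik2023} show that a $Q$-block model with $Q\ge2$ is determined by $4Q^2-Q$ nodes, and by $2Q+1$ nodes under distinct degrees. Dynamic models are treated by \citet{becker2018}. Affiliations play no role in the single-level and dynamic results. For the MLVSBM, $2Q_I$ is the best published bound we know on this parameter set, and we know of no published lower bound.

Several of our tools are classical. Polynomial interpolation at $N$ points is always possible with a downward closed set of $N$ monomials; \citet{sauer2018} uses this fact to obtain small sampling sets for Prony's problem. Lemma~\ref{lem:basis} is a version with several generators, and an additional closure property there produces the term $p-2$ of the threshold. Alternating signs on a cube are the extremal null designs of \citet{frankl1983}, and a threshold of order $2\log_2k$ also appears for the moments of mixtures of $k$ subcubes \citep{chen2019}. Our counterexample places such signs on the connections between two families of blocks and matches the entire law of the network. Proposition~\ref{prop:linear} uses a twisted cycle, in the spirit of \citet{cai1992}.

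\paragraph{Outline of the paper}
Section~\ref{sec:model} recalls the model. The bounds are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:illustration}. Section~\ref{sec:application} draws a consequence for estimation from one partially observed network, and Section~\ref{sec:discussion} lists the remaining questions. The proofs of the propositions are in the Appendix.

\section{The multilevel stochastic block model and its designs}\label{sec:model}

\paragraph{Dataset}
There are $n_I\ge1$ individuals and $n_O$ organizations. Each individual belongs to one organization, as recorded in a known $n_I\times n_O$ affiliation matrix $A$, which we call the \emph{design}. We write $r$ for the number of non-empty organizations and $m_1\ge\dots\ge m_r\ge1$ for their sizes. We observe two undirected binary networks without loops: $X^I$ on the individuals and $X^O$ on the organizations.

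\paragraph{Model}
The labels $Z^O_j\in\{1,\dots,Q_O\}$ are independent with law $\pi^O$. To keep the levels apart, we call $Z_j^O$ the \emph{type} of organization $j$ and of its members. Given the types, the labels $Z^I_i\in\{1,\dots,Q_I\}$ are independent, and an individual of type $l$ falls in block $k$ with probability $\gamma_{kl}$. We write $\gamma_l$ for the $l$-th column of $\gamma$. Given all labels, the edges are independent and
\[
\mathbb P(X^O_{jj'}=1\mid Z)=\alpha^O_{Z^O_jZ^O_{j'}},\qquad
\mathbb P(X^I_{ii'}=1\mid Z)=\alpha^I_{Z^I_iZ^I_{i'}},
\]
with symmetric matrices $\alpha^O$ and $\alpha^I$. The numbers $Q_I$ and $Q_O$ are known. Let $\overline\Theta$ be the compact set of all parameters $\theta=(\pi^O,\gamma,\alpha^O,\alpha^I)$. Two parameters are \emph{equivalent} if they differ by a relabeling at each level.

\paragraph{Identifiability}
Let $\Theta\subset\overline\Theta$ be defined by the following assumption.
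\begin{enumerate}
\item[$\mathcal A$1.] The vectors $\pi^O$ and $\gamma\pi^O$ are positive, and each of $\alpha^O\pi^O$ and $\alpha^I\gamma\pi^O$ has distinct coordinates.
\end{enumerate}
This is the parameter set of \citet{chabert2021}, where positivity is implicit in the proof. They obtain identifiability under two further assumptions on the design:
\begin{enumerate}
\item[$\mathcal A$2.] $n_I\ge2Q_I$ and $n_O\ge\max(2Q_O,Q_O+Q_I-1)$;
\item[$\mathcal A$3.] $r\ge2Q_I$.
\end{enumerate}

We say that $A$ \emph{identifies} the model if any $\theta\in\Theta$ and $\theta'\in\overline\Theta$ giving the same law of $(X^I,X^O)$ are equivalent. We say that $A$ \emph{fails} if two non-equivalent parameters, both in $\Theta$, have the same $(\pi^O,\alpha^O)$ and the same conditional law of $X^I$ given $Z^O$. Such parameters give the same law of $(X^I,X^O)$, whatever the number of empty organizations. They remain indistinguishable even if the types are revealed.

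Our positive results use a condition on the total number of organizations:
\begin{enumerate}
\item[$\mathcal B$.] $n_O\ge\max\{2Q_O,\ r+(Q_O-1)\min(r,Q_O)\}$.
\end{enumerate}

\section{Identifiability bounds}\label{sec:results}

\subsection{The number of non-empty organizations}

Set $f(1)=1$ and
\[
f(p)=2^{\lceil p/2\rceil-1}+2^{\lfloor p/2\rfloor-1}+p-2\quad(p\ge2),\qquad
\rho(Q)=\max\{p:f(p)\le Q\}.
\]
The function $f$ is increasing. For $p\ge2$ we have $2^{p/2}\le f(p)$ and $f(p+1)-1\le2^{p/2+1}$, so that
\begin{equation}\label{eq:rho}
2\log_2Q-2\le\rho(Q)\le2\log_2Q\qquad(Q\ge2).
\end{equation}

\begin{proposition}\label{prop:exact}
Let $Q_I,Q_O\ge1$ and $r^*=\min\{Q_O,\rho(Q_I)\}$.
\begin{enumerate}
\item[(i)] Every design with $r<r^*$ fails, whatever $n_O$ and the sizes of the organizations.
\item[(ii)] A design with $r\ge r^*$ and $n_O\ge Q_O\max(2,r^*)$ identifies the model if its $r^*$ largest sizes are at least the first $r^*$ terms of the sequence
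\[
2Q_I,\quad Q_I,\quad 2\sqrt{Q_I},\quad 2\sqrt{Q_I},\quad\dots
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:exact}, and Table~\ref{tab:rho} gives the first values of $\rho$. Part (ii) needs $3Q_I+O(\sqrt{Q_I}\log Q_I)$ individuals, while every identifying design needs $2Q_I$ (Proposition~\ref{prop:general}). The exponential saving in non-empty organizations therefore costs at most a factor $3/2+o(1)$ in individuals.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccccccc}
\toprule
$Q_I$&1&2--3&4--5&6--8&9--11&12--16&17--21&22--30&31--39&40--56\\
\midrule
$\rho(Q_I)$&1&2&3&4&5&6&7&8&9&10\\
\bottomrule
\end{tabular}
\caption{Exact number of non-empty organizations when $Q_O\ge\rho(Q_I)$ and $n_O$ is large enough. Assumption $\mathcal A$3 asks for $2Q_I$.}\label{tab:rho}
\end{table}

\begin{remark}
For $Q_I\ge2$, the requirement on $n_O$ in (ii) is at most $2Q_O\log_2Q_I$. It follows from $\mathcal A$3 when $Q_O\le Q_I/\log_2Q_I$. In general it exceeds the one in $\mathcal A$2 by at most a factor $\log_2Q_I$.
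\end{remark}

\begin{remark}
The threshold concerns the whole set $\Theta$, and the examples in (i) have zeros in $\gamma$. Generic parameters are easier. Suppose that $\gamma$ is positive, each $\alpha^I\gamma_l$ has distinct coordinates, and $\alpha^I$ has distinct diagonal entries. Under $\mathcal B$, one organization of size $2Q_I$ then suffices: apply Lemma~\ref{lem:reduction} and Theorem~2.1 of \citet{celisse2012} to each type, and align the labels by the diagonal. Positivity gives no uniform protection, however. Replace $\gamma$ by $(1-\eta)\gamma+\eta/Q_I$ in our examples. As $\eta\to0$, the two parameters stay in $\Theta$ and stay apart, while their laws are within $2n_I\eta$ in total variation.
\end{remark}

\subsection{Arbitrary sizes}

Let $e,e',\nu$ denote finitely supported vectors of non-negative integers, indexed by types. Write $\one_l$ for the $l$-th unit vector, and
\[
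|e|=\sum_te_t,\qquad V(e)=\prod_t(e_t+1).
\]
We think of $\nu$ as a \emph{demand} for $\nu_t$ individuals of each type $t$. The design \emph{covers} $\nu$ if there are disjoint sets of organizations $J_t$ with $\sum_{j\in J_t}m_j\ge\nu_t$ for all $t$. Letting the types range over all positive integers, define
\[
\kappa(A)=\min\big\{V(e)+V(e'):\ A\text{ does not cover }\one_1+\one_2+e+e'\big\}.
\]
This index depends only on $m_1,\dots,m_r$. Define also the \emph{capacity} $Q^*(A)$ as the largest $Q$ with the following property: for all $Q_I\le Q$ and all $Q_O$, the design identifies the model once empty organizations are added so that $\mathcal B$ holds.

\begin{proposition}\label{prop:general}
Let $A$ be any design and $\kappa=\kappa(A)$.
\begin{enumerate}
\item[(i)] The design fails if $n_I<2Q_I$. It also fails if $Q_I\ge\kappa+2\log_2\kappa-2$ and $Q_O\ge2\log_2\kappa$.
\item[(ii)] Under $\mathcal B$, the design identifies the model if
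\[
m_1+\dots+m_{r-2}\ge2Q_I-2\qquad\text{and}\qquad\kappa>Q_I+\max(4,\sqrt{Q_I}).
\]
\item[(iii)] With $M=\min\{n_I/2,\kappa\}$, we have, uniformly over designs as $M\to\infty$,
\[
Q^*(A)=\big(1+O(1/\log M)\big)\,M .
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:general}. To first order there are thus only two obstructions. One is a shortage of individuals, as in a single-level SBM. The other is specific to multilevel networks: colleagues share a type, so some combinations of types can never be seen together.

\subsection{The role of the degree assumption}

\begin{proposition}\label{prop:linear}
Let $p\ge3$, $Q_O=p$ and $Q_I=2p$. Enlarge $\Theta$ by asking that $\alpha^I$ have distinct rows, instead of asking that $\alpha^I\gamma\pi^O$ have distinct coordinates. Then every design with $r<Q_I/2$ fails.
\end{proposition}

The proof is in Appendix~\ref{app:other}. On this larger set, no sublinear function of $Q_I$ can replace $2Q_I$ in $\mathcal A$3.

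\section{Illustration on particular designs}\label{sec:illustration}

\subsection{A small example}

Take $Q_I=4$ and $Q_O=3$, the values selected by \citet{chabert2021} for their trade fair data with the deal network. Let $\pi^O$ be uniform, choose $\alpha^O$ with distinct row sums, and set
\[
\gamma=\begin{pmatrix}1/2&0&0\\1/2&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
\alpha^{I,\pm}=\frac1{10}\begin{pmatrix}1&1&4\pm1&1\\1&1&4\mp1&8\\4\pm1&4\mp1&2&2\\1&8&2&9\end{pmatrix}.
\]
The vectors $60\,\alpha^{I,\pm}\gamma\pi^O$ are $(14,24,16,31)$ and $(10,28,16,31)$. Both parameters are therefore in $\Theta$, and they are not equivalent.

With two non-empty organizations, some type is absent among the individuals. If it is type 1 or 2, the entries that differ are never used. If it is type 3, exchanging blocks 1 and 2 turns one model into the other. So two organizations never suffice. By Proposition~\ref{prop:exact}, three organizations of sizes $8,4,4$ suffice in a network of nine organizations, whereas $\mathcal A$3 asks for eight non-empty ones.

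\subsection{Equal and unequal sizes}

\begin{proposition}\label{prop:examples}
\begin{enumerate}
\item[(i)] Let $Q_I\ge2$, $m_1=\dots=m_r=m$ and $R=\max(2Q_I/m,\,2\log_2Q_I)$. Under $\mathcal B$, the design identifies the model if $r\ge R+4$. It fails if $r<R-2$ and $Q_O\ge2\log_2Q_I$.
\item[(ii)] Along any sequence of designs with $n_I\to\infty$ and $r\ge n_I^{2/3}$,
\[
Q^*(A)\sim\min\{n_I/2,\ 2(n_I-m_1)\}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:other}. By (i), colleagues are as useful as members of different organizations until the common size reaches about $Q_I/\log_2Q_I$. Larger sizes save only a bounded number of organizations. In the setting of (ii), the distribution of sizes has no first-order effect as long as $m_1\le3n_I/4$.

\section{Application to surveys by batches}\label{sec:application}

Fixed designs also govern estimation from a single large network with missing dyads. Suppose that $n_O=Br$ organizations are divided into $B$ batches, each with sizes $m_1,\dots,m_r$. The network $X^O$ is fully observed, but $X^I_{ii'}$ is recorded only when $i$ and $i'$ are in the same batch. No organization is empty, and each batch has a large inter-organizational network around it.

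\begin{proposition}\label{prop:batch}
Fix $Q_I$, $Q_O$ and the sizes, and let $B\to\infty$. If these sizes identify the model under $\mathcal B$, there is an estimator that is consistent up to equivalence at every $\theta\in\Theta$. If they fail, there is none. In particular, the smallest number of organizations per batch that allows consistent estimation on $\Theta$, for some choice of sizes, is $\min\{Q_O,\rho(Q_I)\}$.
\end{proposition}

The proof is in Appendix~\ref{app:other}.

\section{Discussion}\label{sec:discussion}

Under distinct degrees and with enough organizations in all, the number of non-empty organizations needed is known exactly, and the effect of their sizes is known to first order.

Three questions remain. We do not claim that $\mathcal B$ is optimal, and we do not know whether $r^*$ non-empty organizations suffice with only the value of $n_O$ in $\mathcal A$2. The capacity of a general design is determined asymptotically, but not exactly. Finally, Proposition~\ref{prop:batch} gives no rate, and it would be useful to know how much precision is lost when the batches are as small as identifiability allows.

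\appendix

\section{Reduction to stars and double stars}\label{app:reduction}

Throughout the Appendix we write $Q=Q_I$, $L=Q_O$ and $\alpha=\alpha^I$. The symbol $\odot$ denotes the coordinatewise product. We often use the inequalities $|e|+1\le V(e)$ and $2^{|\supp e|}\le V(e)$.

Put $d_{kt}=(\alpha\gamma)_{kt}$ and $d_k=(d_{k1},\dots,d_{kL})$. For $\theta\in\Theta$ the points $d_k$ are distinct, because the numbers $d_k\cdot\pi^O$ are. Define $w(l,e)\in\R^Q$ and two families of moments by
\[
w(l,e)_k=\gamma_{kl}\prod_td_{kt}^{e_t},\qquad S(l,e)=\sum_kw(l,e)_k,\qquad D(l,e;l',e')=w(l,e)^\top\alpha\,w(l',e').
\]
Given the types, $S(l,e)$ is the probability that a prescribed \emph{star} is present, with a center of type $l$ and $e_t$ leaves of each type $t$. Its demand is $\one_l+e$. Likewise, $D(l,e;l',e')$ is the probability of a \emph{double star}, made of two disjoint stars and an edge between their centers. Its demand is $\one_l+\one_{l'}+e+e'$. We write $S',D',d',\gamma',\alpha'$ for the quantities computed under $\theta'$.

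\begin{lemma}\label{lem:reduction}
Assume $\mathcal B$, and let $\theta\in\Theta$ and $\theta'\in\overline\Theta$ give the same law. After relabeling the types of $\theta'$, they have the same $(\pi^O,\alpha^O)$ and the same conditional law of $X^I$ given $Z^O$. In particular, they agree on every moment $S$ or $D$ whose demand is covered.
\end{lemma}

\begin{proof}
The first step is the argument of \citet{celisse2012}. Let $\tau=\alpha^O\pi^O$. Stars in $X^O$ give the moments of $\sum_l\pi^O_l\delta_{\tau_l}$ up to order $2L-1$. The two such measures have at most $2L$ atoms together, so they coincide. Hence $\pi^O$ and $\tau$ agree after relabeling. Double stars give $\sum_{l,l'}\pi^O_l\tau_l^{u}\alpha^O_{ll'}\pi^O_{l'}\tau_{l'}^{v}$ for $0\le u,v<L$, and Vandermonde inversion gives $\alpha^O$.

Let $J$ be the set of non-empty organizations, and fix an event concerning $X^I$. Let $\Delta(Z^O_J)$ be the difference between its conditional probabilities under $\theta$ and $\theta'$. The two networks are independent given $Z^O$. So, for every graph $F$ on the organizations,
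\begin{equation}\label{eq:orth}
\E\Big[\Delta(Z^O_J)\prod_{jj'\in F}\alpha^O_{Z^O_jZ^O_{j'}}\Big]=0 .
\end{equation}
Attaching $u$ private leaves to a node $j$ inserts the factor $\tau_{Z^O_j}^u$. By linear combination over $0\le u<L$, we can insert $\II\{Z^O_j=l\}$ for any $l$, using $L-1$ further nodes. If $r\le L$, then $n_O\ge rL$. We do this at every $j\in J$ and obtain $\Delta=0$.

If $r>L$, then $n_O\ge r+L(L-1)$. The rows of $\alpha^O$ are distinct, so polynomials in its columns $\alpha^O_t$ span $\R^L$. Thus, if a proper subspace $H$ contains the constants, some $t$ satisfies $\alpha^O_t\odot H\not\subset H$. Starting from the constants and replacing $H$ by $H+\alpha^O_t\odot H$, we find $t_1,\dots,t_{L-1}$ such that the functions
\[
l\mapsto\prod_{u\in P}\alpha^O_{lt_u},\qquad P\subset\{1,\dots,L-1\},
\]
span $\R^L$. Take $L-1$ nodes outside $J$ and fix their types to $t_1,\dots,t_{L-1}$ with private leaves. This uses $L(L-1)$ nodes in all. Now join each $j\in J$ to an arbitrary subset of these $L-1$ nodes. By \eqref{eq:orth}, $\Delta$ is orthogonal to all products $\prod_{j\in J}\varphi_j(Z^O_j)$, and again $\Delta=0$.

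Every assignment of types has positive probability, which gives the last assertion.
\end{proof}

Call a set of pairs $(l,e)$ \emph{closed} if, whenever it contains $(l,e)$, it also contains
\[
(l,c)\ \text{ for all }c\le e,\qquad\text{and}\qquad(t,0)\ \text{ for all }t\in\supp e .
\]

\begin{lemma}\label{lem:basis}
Let $K$ be an $N\times N$ matrix and $g_1,\dots,g_L\in\R^N$. Put $v(l,e)=g_l\odot\bigodot_t(Kg_t)^{\odot e_t}$. The span of all the $v(l,e)$ has a basis indexed by a closed set of pairs. This set has at most $N$ elements.
\end{lemma}

\begin{proof}
Choose $T$ such that $(g_t)_{t\in T}$ is a basis of the span of $g_1,\dots,g_L$. A linear relation among the $g_t$ also holds among the $Kg_t$. Hence the pairs with $l\in T$ and $\supp e\subset T$ already span.

Order these pairs by $|e|$, then lexicographically in $e$, then by $l$. Keep a pair if its vector is not a combination of earlier ones. The kept vectors form a basis, and every $(t,0)$ with $t\in T$ is kept. Suppose that $(l,c)$ is discarded and $c\le e$. Multiply its linear relation by $\bigodot_t(Kg_t)^{\odot(e_t-c_t)}$. The order is invariant under translation of the exponents, so $(l,e)$ is discarded too.
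\end{proof}

Call a star $(l,e)$ \emph{essential} if it lies in a closed set of size at most $2Q$. Call a double star \emph{essential} if its two pairs lie in a common closed set of size at most $Q$. In both cases the demand $\nu$ satisfies $|\nu|\le2Q$.

\begin{lemma}\label{lem:essential}
Let $\theta\in\Theta$ and $\theta'\in\overline\Theta$ have the same $(\pi^O,\alpha^O)$. If they agree on the moments of all essential stars and double stars, they are equivalent.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:basis} with $N=2Q$, $K=\operatorname{diag}(\alpha,\alpha')$ and $g_l=(\gamma_l,\gamma'_l)$. The difference $S(l,e)-S'(l,e)$ is a fixed linear functional of $v(l,e)$. It vanishes on the basis, hence for all $(l,e)$. The finitely supported measures $\sum_k\gamma_{kl}\delta_{d_k}$ and $\sum_k\gamma'_{kl}\delta_{d'_k}$ therefore have the same moments, and they coincide for every $l$. Their $\pi^O$-average has $Q$ distinct atoms. So after a single relabeling of the blocks we have $d'=d$, and then $\gamma'=\gamma$.

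The vectors $w(l,e)$ are now the same for both parameters. They span $\R^Q$, because the $d_k$ are distinct and no row of $\gamma$ vanishes. Apply Lemma~\ref{lem:basis} with $N=Q$, $K=\alpha$ and $g_l=\gamma_l$. The bilinear form $\alpha-\alpha'$ vanishes on all pairs of basis vectors, so $\alpha=\alpha'$.
\end{proof}

\section{Indistinguishable parameters}\label{app:lower}

In all the constructions below, $\alpha^O_{ll'}=(l+l')/(2L+1)$. Then $\alpha^O\pi^O$ has distinct coordinates for every $\pi^O$.

\begin{lemma}\label{lem:lower}
Let $\nu=\one_1+\one_2+e+e'$, where $e$ and $e'$ have disjoint supports, and let $p=|\supp\nu|$. If $L\ge p$ and $Q\ge V(e)+V(e')+p-2$, then every design that does not cover $\nu$ fails.
\end{lemma}

\begin{proof}
We may assume that $\supp\nu=\{1,\dots,p\}$.

\emph{Blocks.} Each block $k$ receives a home type $h(k)\le p$. We take
\begin{itemize}
\item a family $G$ of $V(e)$ blocks with home 1, indexed by the vectors $x\le e$;
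\item a family $G'$ of $V(e')$ blocks with home 2, indexed by the vectors $x\le e'$;
\item one block with home $t$ for each $3\le t\le p$.
\end{itemize}
Any remaining blocks get home 1. On $G\cup G'$, let $x(k)$ be the index of $k$ and $\chi(k)=(-1)^{|x(k)|}$. Elsewhere let $x(k)=0$ and $\chi(k)=0$.

For $t\le p$, the column $\gamma_t$ is positive exactly on the blocks with home $t$. On $G$ we take $\gamma_1$ proportional to $\prod_t\binom{e_t}{x_t}$, and on $G'$ we take $\gamma_2$ proportional to $\prod_t\binom{e'_t}{x_t}$. For $t>p$ put $\gamma_t=\gamma_1$, and count individuals of such a type as having type 1. Choose a positive $\pi^O$ for which the resulting probabilities $q_1,\dots,q_p$ of the types are linearly independent over $\mathbb Q$.

\emph{Connections.} Assign distinct multiples of $|\nu|+1$ to $G$, to $G'$ and to each other block. Let $y_k$ be the value that block $k$ receives. Define
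\[
\alpha^\pm_{kk'}=\frac12+\eta\Big[y_k+y_{k'}+x_{h(k')}(k)+x_{h(k)}(k')\pm\varepsilon\,\chi(k)\chi(k')\,\II\{h(k)\ne h(k')\}\Big].
\]
Here $0<\varepsilon<1$, and $\eta>0$ is small enough for all entries to lie in $(0,1)$. Write $\alpha^0$ for the matrix with $\varepsilon=0$.

For a constant $C$, the number $(\alpha^\pm\gamma\pi^O)_k$ is within $\eta\varepsilon$ of $C+\eta[y_k+\sum_tq_tx_t(k)]$. These reference values are distinct, by the choice of $y$ and $q$. For small $\varepsilon$, both parameters are therefore in $\Theta$, and an equivalence between them would have to fix every block. Since $\alpha^+\ne\alpha^-$, they are not equivalent.

\emph{Equality of the laws.} Fix $Z^O$, and let $n_t$ be the number of individuals of type $t$. As $\nu$ is not covered, we can fix $t\le p$ with $n_t<\nu_t$. By inclusion--exclusion, it suffices to compare the probabilities that all edges of a graph $F$ are present. They are
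\[
\sum_{F_1}(\pm\eta\varepsilon)^{|F_1|}\ \E\Big[\prod_i\chi(Z^I_i)^{\deg_{F_1}(i)}\prod_{ii'\in F\setminus F_1}\alpha^0_{Z^I_iZ^I_{i'}}\ \Big|\ Z^O\Big],
\]
where $F_1$ ranges over the sets of edges of $F$ that join type 1 to type 2, and $0^0=1$. We show that every term with $|F_1|$ odd vanishes.

For such a term, each of the types 1 and 2 contains an individual of odd $F_1$-degree. In particular,
\[
0\le n_t-\II\{t\le2\}<e_t+e'_t .
\]
Only one of $e_t$ and $e'_t$ is non-zero. Suppose that it is $e_t$; the other case is the same with $G'$ in place of $G$. Let $i$ have type 1 and odd $F_1$-degree, and condition on all the other labels.

The integrand vanishes unless $Z_i^I\in G$. On $G$ it equals $(-1)^{|x|}P(x)$, where $x=x(Z^I_i)$ and $P$ is a polynomial. The degree of $P$ in $x_t$ is at most the number of neighbors of $i$ of type $t$ in $F\setminus F_1$. This number is at most $n_t-\II\{t\le2\}$: for $t=1$ we exclude $i$ itself, and for $t=2$ we exclude one of its neighbors in $F_1$. The degree is thus less than $e_t$, and
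\[
\sum_{x_t=0}^{e_t}(-1)^{x_t}\binom{e_t}{x_t}P(x)=0 .\qedhere
\]
\end{proof}

The next lemma is the usual one-dimensional moment matching argument.

\begin{lemma}\label{lem:few}
Every design with $n_I<2Q$ fails.
\end{lemma}

\begin{proof}
Index the blocks by the even $x\in\{0,\dots,2Q-1\}$ in one model, and by the odd ones in the other. In both, take $\pi^O$ uniform, $\gamma_{xl}=2^{2-2Q}\binom{2Q-1}{x}$ for all $l$, and $\alpha_{xx'}=(x+x')/(4Q)$. The two parameters are in $\Theta$, and their matrices $\alpha$ have different sets of diagonal entries. The two laws of $x$ share their moments up to order $2Q-2$. The probability of containing a given graph is the mean of a polynomial in independent copies of $x$, of degree at most $n_I-1\le2Q-2$ in each. It is therefore the same in both models.
\end{proof}

\section{Proof of Proposition \ref{prop:exact}}\label{app:exact}

\paragraph{Lower bound}
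If $r<r^*$, then $p=r^*\ge2$, and the design does not cover $\one_1+\dots+\one_p$. Split $\one_3+\dots+\one_p$ as evenly as possible into $e+e'$. Then $V(e)+V(e')+p-2=f(p)\le Q$, and Lemma~\ref{lem:lower} applies.

\paragraph{Number of types in an essential demand}
Let $\nu$ be the demand of an essential star or double star, and let $p=|\supp\nu|$. We claim that $f(p)\le Q$, with one exception when $Q=3$. We may assume that $p\ge2$.

Consider first a double star with $l\ne l'$. Its closed set contains $V(e)$ pairs $(l,\cdot)$, $V(e')$ pairs $(l',\cdot)$, and $(t,0)$ for each of the other $p-2$ types. With $a=|\supp e|$ and $b=|\supp e'|$, we have $a+b\ge p-2$. Hence
\[
Q\ge2^a+2^b+p-2\ge f(p).
\]

If $l=l'$, split the other $p-1$ types into $a$ elements of $\supp e$ and $b$ elements of $\supp e'$. The closed set contains at least $2^a+2^b-1$ pairs $(l,\cdot)$ and $p-1$ further pairs $(t,0)$. The same inequality follows.

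For a star, put $s=p-1$. The closed set gives
\begin{equation}\label{eq:star}
2Q\ge V(e)+s\ge2^s+s .
\end{equation}
For $s=1,2,3,4$ this yields $Q\ge2,3,6,10$, while $f(s+1)=2,4,6,9$. For $s\ge5$ we have $f(s+1)\le2^{s-1}\le Q$, because $f(6)=12$ and $f(p+1)\le2f(p)$. The only exception is thus $Q=3$ and $s=2$. In that case \eqref{eq:star} forces $e=\one_u+\one_v$, with $l,u,v$ distinct.

\paragraph{Upper bound}
Discard the individuals outside the $r^*$ largest organizations. The remaining design satisfies $\mathcal B$. Apart from the exception, an essential demand involves at most $r^*$ types. Since $|\nu|\le2Q$, its largest entry is at most $2Q$ and its second largest is at most $Q$.

All coordinates of a vector $e$ except one satisfy $e_t+1\le\sqrt{V(e)}$. For a star, all entries of $\nu$ except one are therefore at most $\sqrt{2Q}$. For a double star, $\nu_t\le(e_t+1)+(e'_t+1)$, so all entries except two are at most $2\sqrt Q$. The demand is thus covered, with one organization per type. Lemmas~\ref{lem:reduction} and~\ref{lem:essential} finish the proof once the exception is settled.

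\paragraph{The exception $Q=3$}
Here $L\ge3$ and $r^*=2$. The design covers every demand on at most two types with $|\nu|\le6$, so the corresponding moments agree. Suppose that $S(l,\one_u+\one_v)\ne S'(l,\one_u+\one_v)$. We derive a contradiction by an argument that is symmetric in $\theta$ and $\theta'$.

Map block $k$ to the point $(d_{ku},d_{kv})$ of the plane. Let $Y$ be the image of the three blocks, and let $\lambda_t$ be the image of the measure $\gamma_t$. Define $Y'$ and $\lambda'_t$ likewise. Polynomials of degree at most 5 interpolate on any six points. Hence $\lambda_u=\lambda'_u$ and $\lambda_v=\lambda'_v$, and these two probability measures are carried by $Y\cap Y'$.

For the same reason, both marginals of the non-zero signed measure $\lambda_l-\lambda'_l$ vanish. No point of its support is alone on its horizontal line or on its vertical line. So the support has at least four points. If it has exactly four, they are the corners of a rectangle and carry alternating masses $\pm c$, with $c>0$. As $|Y\cup Y'|\ge4$, the set $Y\cap Y'$ has one or two points.

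\emph{One common point.} Then $|Y|+|Y'|\ge5$. A model whose image has three points has a single block over the common point. For that model $\gamma_u=\gamma_v$, so its image lies on the diagonal. It follows that $Y\cup Y'$ has at most one point off the diagonal. The support then contains a diagonal point, which needs two companions off the diagonal. This is a contradiction.

\emph{Two common points.} Now $|Y|=|Y'|=3$, and $Y\cup Y'$ is the rectangle. In both models, call 1 and 2 the blocks over the common points of masses $+c$ and $-c$ respectively, and call 3 the other block. For some $x,y\ge0$,
\[
\gamma_l=(x+c,\ y,\ c),\qquad\gamma'_l=(x,\ y+c,\ c).
\]
The two blocks 3 lie over corners of opposite signs, which are adjacent. Exchanging $u$ and $v$ if needed, we have
\begin{equation}\label{eq:rect}
d_{1u}=d_{2u}\ne d_{3u}=d'_{3u},\qquad d_{1v}=d'_{3v}\ne d_{2v}=d_{3v}.
\end{equation}
The columns $\gamma_u=\gamma'_u$ and $\gamma_v=\gamma'_v$ are supported on $\{1,2\}$. Exchanging the two models together with the labels 1 and 2 if needed, we may assume that $\gamma_{2v}>0$.

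The coordinate $d_{\cdot v}$ takes two values, so the indicator of each value is an affine function of it. Restrict $\gamma_l$ to each of the two level sets, and $\gamma_v$ to the level set of block 2. Doing so in both models gives, up to a positive factor in the last case, three pairs of vectors:
\begin{gather*}
(a_1,a_1')=\big((x+c)\one_1,\ x\one_1+c\one_3\big),\qquad
(a_2,a_2')=\big(y\one_2+c\one_3,\ (y+c)\one_2\big),\\
(a_3,a_3')=(\one_2,\one_2).
\end{gather*}
Double stars on the types $l,v$ with at most four nodes give $a_i^\top\alpha a_j=a_i'^\top\alpha'a'_j$ for all $i,j$. The cases $(3,3)$ and $(2,3)$ yield $\alpha_{23}=\alpha_{22}$. The cases $(1,3)$ and $(1,2)$ read
\[
(x+c)\alpha_{12}=x\alpha'_{12}+c\alpha'_{23},\qquad
(x+c)(y\alpha_{12}+c\alpha_{13})=(y+c)(x\alpha'_{12}+c\alpha'_{23}),
\]
and yield $\alpha_{13}=\alpha_{12}$. Rows 2 and 3 of $\alpha$ thus agree on the support of $\gamma_u$. So $d_{2u}=d_{3u}$, which contradicts \eqref{eq:rect}.\qed

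\section{Proof of Proposition \ref{prop:general}}\label{app:general}

When the two centers of a double star have the same type, the closed sets generated by its two pairs overlap. The next lemma shows that redistributing the leaves nearly compensates for this overlap. We write $e\wedge e'$ for the coordinatewise minimum.

\begin{lemma}\label{lem:split}
Suppose that $e+e'$ has at least two non-zero coordinates, and let $U=V(e)+V(e')-V(e\wedge e')$. There are non-negative integer vectors $g,g'$ with $g+g'=e+e'$ and
\[
V(g)+V(g')\le U+\max(4,\sqrt U).
\]
\end{lemma}

\begin{proof}
Put $h=e\wedge e'$, and order the coordinates so that $h_1\ge h_2\ge\cdots$. If $V(h)\le\max(4,\sqrt U)$, take $(g,g')=(e,e')$. Assume from now on that $V(h)$ is larger.

\emph{Case $h_2=0$.} Write $V(e)=(e_1+1)X$ and $V(e')=(e'_1+1)Y$, where $X\ge Y$ by symmetry. The hypothesis gives $X\ge2$. Also $(h_1+1)^2>U\ge(h_1+1)X$, so $X\le h_1$. Take $g=(e_1+e'_1)\one_1$. Then $V(g')=XY$, and
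\[
U-V(g)-V(g')=\big[e_1(X-1)-h_1\big]+(e'_1-X+1)(Y-1)-1\ge-1 .
\]

\emph{Case $h_2\ge1$.} Take independent uniform signs $\xi_i$, and set
\[
g_{2i-1}=e_{2i-1}+\xi_ih_{2i-1},\qquad g_{2i}=e_{2i}-\xi_ih_{2i},\qquad g'=e+e'-g .
\]
Both vectors are non-negative. With $a_i=(e_{2i-1}+1)(e_{2i}+1)$ and $c_i=h_{2i-1}h_{2i}$,
\[
V(e)-\E V(g)=\prod_ia_i-\prod_i(a_i-c_i).
\]
The right side is non-decreasing in each $a_i$. Since $e\ge h$, it is at least $V(h)-W$, where $W=\prod_i(h_{2i-1}+h_{2i}+1)$. The same holds for $g'$, so
\[
\E\big[V(g)+V(g')\big]\le U+2W-V(h).
\]
It remains to check that $2W-V(h)\le4$.

If $h_4=0$, then $2W-V(h)=(h_3+1)[2-(h_1-1)(h_2-1)]$. This is at most 4 if $h_2=1$, at most 3 if $h_2=2$, and negative otherwise.

Suppose that $h_4\ge1$. A pair of positive coordinates contributes a factor at most $3/4$ to $W/V(h)$, and at most $2/3$ unless both coordinates equal 1. Hence $2W\le V(h)$ unless the non-zero coordinates of $h$ are exactly four or five ones. In those two cases $2W-V(h)$ equals 2 and 4.
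\end{proof}

\paragraph{Proof of (i)}
The first assertion is Lemma~\ref{lem:few}. For the second, take $e,e'$ attaining $\kappa$. When $e_t+e'_t$ is held fixed, $V(e)+V(e')$ is affine in $e_t$. We may therefore assume that the supports are disjoint. The number of types in the demand is
\[
p\le2+\log_2\big(V(e)V(e')\big)\le2\log_2\kappa,
\]
and Lemma~\ref{lem:lower} applies.

\paragraph{Proof of (ii)}
By Lemmas~\ref{lem:reduction} and~\ref{lem:essential}, it suffices to cover every essential demand. A covered demand stays covered if it is decreased, or if types are renamed or merged. Thus $\one_l+\one_{l'}+g+g'$ is covered whenever $V(g)+V(g')<\kappa$, even if $l=l'$, and so is $\one_l+g+g'$. Note also that $\kappa>4$ forces $r\ge2$.

Consider an essential star. If $e$ has at most one non-zero coordinate, use the smallest organization for the center. The others hold at least $2Q-1\ge|e|$ individuals. Otherwise write $e=g+g'$, where $g$ and $g'$ are non-zero and have disjoint supports. Both $V(g)$ and $V(g')$ are at least 2, and their product is at most $2Q$. Their sum is then at most $Q+2<\kappa$.

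Consider an essential double star. If $l\ne l'$, then $V(e)+V(e')\le Q<\kappa$. If $l=l'$, its closed set contains at least $U=V(e)+V(e')-V(e\wedge e')$ pairs, so $U\le Q$. When $e+e'$ has at least two non-zero coordinates, Lemma~\ref{lem:split} shows that the demand is covered. Otherwise, use the two smallest organizations for the centers, and the others for the $|e|+|e'|\le2Q-2$ leaves.

\paragraph{Proof of (iii)}
Part (i) gives $Q^*(A)\le M+2\log_2M$. The demand $\one_1+\dots+\one_{r+1}$ is not covered, so $\kappa\le2^{r/2+1}$ and $r\ge2\log_2M-2$. Moreover, $m_1+\dots+m_{r-2}\ge(1-2/r)n_I$. The conditions of (ii) therefore hold for all $Q\le(1-C/\log M)M$, where $C$ is an absolute constant.\qed

\section{Proofs of Propositions \ref{prop:linear}, \ref{prop:examples} and \ref{prop:batch}}\label{app:other}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
Index the types by $t\in\mathbb Z/p\mathbb Z$, with $\pi^O$ uniform and $\alpha^O$ as in Appendix~\ref{app:lower}. The blocks are the pairs $(t,s)$ with $s=\pm1$, and $\gamma_t$ is uniform on $(t,1)$ and $(t,-1)$. Given signs $\omega_t$, connect $(t,s)$ to $(t+1,s')$ with probability $1/2+\omega_tss'/4$. Use probability $3/4$ within a type and $1/2$ elsewhere.

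The rows are distinct. Indeed, the average of a row over the two blocks of a type reveals whether the row has that type, and the two rows of type $t$ differ on type $t+1$.

Exchanging the two blocks of type $t$ reverses $\omega_{t-1}$ and $\omega_t$. An equivalence must fix the types, so it is a composition of such exchanges and preserves $\prod_t\omega_t$. The model with no negative sign and the model with one negative sign are therefore not equivalent. If $r<p$, then for every $Z^O$ some type is absent among the individuals. Exchanges move the negative sign next to that type, where it has no effect. The two conditional laws are equal.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
(i) Failure follows from Lemma~\ref{lem:few}, Proposition~\ref{prop:exact} and \eqref{eq:rho}. For sufficiency, let $e\ne0$ have $s$ non-zero coordinates, and write $V=V(e)$. Then $V\ge2^s(1+(|e|-s)/2)$, so
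\[
\sum_t\Big\lceil\frac{e_t}m\Big\rceil\le s+\frac{|e|-s}m\le s+\frac{2^{1-s}V-2}m\le\max\Big(1+\frac Vm,\ \log_2V\Big).
\]
The last step uses convexity in $s\in[1,\log_2V]$. Add one organization per center. An essential star, for which $V\le2Q$, is then covered by at most $R+2$ organizations. An essential double star, for which $V(e),V(e')\le Q$, is covered by at most $R+4$.

(ii) Put $T=n_I-m_1\ge r-1$. The demand $(T+1)(\one_1+\one_2)$ is not covered, so $\kappa\le2T+2$. Let $s=\lceil2+2\sqrt{n_I}\log_2n_I\rceil$ and $\delta=s/(r-1)$, which tends to 0. By Proposition~\ref{prop:general}(iii), it suffices to cover $\one_1+\one_2+e+e'$ whenever
\[
V(e)+V(e')\le(1-\delta)\min(n_I/2,\,2T).
\]

Let $j$ and $j'$ be the largest coordinates of $e$ and $e'$, where $j\ge j'$ by symmetry. Each vector has at most $\log_2n_I$ other non-zero coordinates, and each of these is at most $\sqrt{n_I}$. The rest of the demand therefore totals at most $s$. Serve it with the $s$ smallest organizations, which hold at most $\delta T$ individuals.

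There remain $n'\ge2(j+j')$ individuals, and at least $(1-\delta)T\ge j'$ of them are outside the largest organization. Add remaining organizations other than the largest, one at a time, until $j'$ is reached. Each has size at most $n'/2$, so at least $n'/2-j'\ge j$ individuals are left for the last requirement.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:batch}]
Given $Z^O$, the batches are independent of each other and of $X^O$. If the sizes fail, two non-equivalent parameters therefore give the same law of the data for every $B$.

Suppose that the sizes identify the model under $\mathcal B$. Form disjoint groups of $2L$ batches. In each group, keep the network on its $2Lr$ organizations and the individuals of its first batch only. This gives independent copies of a fixed design that satisfies $\mathcal B$. Let $P_\theta$ be its law, which is a continuous function of $\theta$ on a finite sample space.

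Let $\widehat\theta\in\overline\Theta$ minimize the Euclidean distance between $P_{\widehat\theta}$ and the empirical distribution of the copies. By the law of large numbers, almost surely every limit point $\theta'$ of $\widehat\theta$ satisfies $P_{\theta'}=P_\theta$, and is thus equivalent to $\theta$. Compactness of $\overline\Theta$ gives consistency. The last assertion follows from Proposition~\ref{prop:exact}.
\end{proof}

\end{document}
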